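# The Worst-Case Strength of One-Row Cuts from Weaker Disjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the cuts obtained from a tableau row by weakening the disjunction on its 0-1 basic variable and then applying monoidal strengthening. The row is assumed to have continuous entries of both signs, and the cuts are compared with the nonnegative liftings of the simple disjunctive cut. Let $\Delta\ge1$ bound the absolute entries of the integer nonbasic variables, and let $\varphi$ be the distance from the basic value to the nearest integer. One cut from a two-term weakening approximates any given nonnegative lifting within a factor $O(\Delta/\varphi)$, regardless of the number of variables. For $\Delta$ above an absolute constant, this order cannot be improved by one round of all cuts from all weakenings, even if all split cuts are added. The cuts from weakenings that preserve the continuous coefficients, such as the lopsided cuts of Balas and Qualizza, guarantee no finite factor even for $\Delta=2$.

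## 1 Introduction

Let

$$x_k=f-\sum_{j\in J}a_jx_j,\qquad x_k\in\{0,1\},\qquad x_j\ge0,\ j\in J,\qquad x_j\in\mathbb Z,\ j\in J_1\subseteq J\tag{1}$$

be a simplex tableau row with $0<f<1$. We assume throughout that $J\setminus J_1$ contains an index with $a_j>0$ and one with $a_j<0$. Put $\varphi:=\min\{f,1-f\}$, and let $\Delta\ge1$ be an upper bound on $|a_j|$, $j\in J_1$. Define

$$P:=\{x\ge0: f-1\le ax\le f\},\qquad D:=\{x\ge0: ax\in\{f-1,f\}\}.$$

The feasible points are those of $D$ with $x_j$ integer for $j\in J_1$. Complementing $x_k$ replaces $(a,f)$ by $(-a,1-f)$ and leaves these sets unchanged. The disjunction

$$(ax\ge f)\ \vee\ (-ax\ge1-f)\tag{2}$$

gives the simple disjunctive cut $\alpha x\ge1$, where $\alpha_j:=\psi(a_j)$ and $\psi(r):=\max\{r/f,\,-r/(1-f)\}$.

A *weakening* of (2) is a finite disjunction $\bigvee_{i\in Q}(g^ix\ge g_{i0})$ with $g_{i0}>0$, together with numbers $b_i\le g_{i0}$, such that every $x\in D$ satisfies the disjunction and all the bounds $g^ix\ge b_i$. There may be any number of terms, and the $g^i$ need not be multiples of $a$. Validity is required on all of $D$, since otherwise every valid cut would itself be a one-term weakening. Monoidal strengthening [3] chooses integer vectors $m^i$, $i\in Q$, supported on $J_1$ and with $\sum_i m^i\ge0$, and produces the *weakening cut* $\pi x\ge1$, where

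$$\pi_j:=\max_{i\in Q}\frac{g^i_j+(g_{i0}-b_i)m^i_j}{g_{i0}}.\tag{3}$$

We use the argument of Balas and Jeroslow [3] in the following form.

**Proposition 1.1.** *If $x\in D$ violates the cut (3), then $m^ix<1$ for all $i\in Q$, and $m^ix<0$ for some $i\in Q$. In particular, the cut is valid.*

*Proof.* From $x\ge0$ and $\pi x<1$ we get $(g_{i0}-b_i)m^ix<g_{i0}-g^ix$ for every $i$. The right-hand side is at most $g_{i0}-b_i$ for all $i$, and at most $0$ for some $i$. This proves the first statement. If $x$ were feasible, the integers $m^ix$ would have a negative sum, contrary to $\sum_im^i\ge0$. □

A *lifting* is a valid inequality $\gamma x\ge1$ with $\gamma_j=\alpha_j$ for $j\in J\setminus J_1$. Any procedure that improves the integer coefficients of $\alpha x\ge1$ produces a lifting. Below, vectors in $\mathbb Z_+^{J_1}$ have continuous components equal to zero.

**Proposition 1.2.** *An inequality $\gamma x\ge1$ with $\gamma_j=\alpha_j$, $j\in J\setminus J_1$, is a lifting if and only if $\gamma x\ge G(ax)$ for all $x\in\mathbb Z_+^{J_1}$, where*

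$$G(r):=\max\left\{\min\Big\{\frac rf,\frac{1-r}{1-f}\Big\},\ \min\Big\{\frac{1+r}f,\frac{-r}{1-f}\Big\}\right\}.$$

*Proof.* If the integer variables contribute $r$ to $ax$, the continuous ones must contribute $f-r$ or $f-1-r$. Their least possible contribution to $\gamma x$ is then $\min\{\psi(f-r),\psi(f-1-r)\}=1-G(r)$. □

On $[-1,1]$, $G$ is the coefficient function of the Gomory Mixed Integer (GMI) cut. Outside this interval it is negative.

Suppose we minimize $\gamma x$, where $\gamma\ge0$ is a lifting. The optimum over $P$ is $0$. The integer optimum is $1$, attained with a single continuous variable. Hence a family $\mathcal F$ of cuts closes the fraction

$$\mathrm{Gap}(\mathcal F,\gamma):=\inf\{\gamma x: x\in P,\ x\text{ satisfies all cuts in }\mathcal F\}$$

of the gap. Worst-case comparisons of this type go back to Goemans [10].

Balas and Qualizza [4] discovered that repeating one term of (2) gives liftings, the lopsided cuts, that can dominate the GMI cut. We ask how far weakening can be taken, and prove the following.

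1. For every nonnegative lifting, one cut from a two-term weakening closes a fraction $\Omega(\varphi/\Delta)$ of the gap (Theorem 2.1).
2. For every $f$ and every $\Delta\ge867$, there are a row with $|J_1|=4$ and a nonnegative lifting for which all weakening cuts and all split cuts together close only $O(\varphi/\Delta)$ (Theorem 3.1).
3. The weakening cuts that are themselves liftings can together close an arbitrarily small fraction, already for $|J_1|=3$ and $\Delta=2$ (Theorem 3.3).

Liftings that exploit bounds on basic variables are studied in [7, 13], nonunique liftings in [6], and the effect of the choice of disjunctive terms on monoidal strengthening in [11]. The worst-case results of [2, 5] compare families of lattice-free sets for corner relaxations, in which the bounds on $x_k$ are dropped. We know of no earlier approximation bound, upper or lower, for the family of all weakenings.

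The next section gives the guarantee, and Section 3 the two negative results.

## 2 Halfway cuts

Move each term of (2) halfway toward the fractional point:

$$\Big(ax\ge\frac f2\Big)\ \vee\ \Big(-ax\ge\frac{1-f}2\Big).\tag{4}$$

Call $(\theta_1,\theta_2)$ *admissible* if $0<\theta_1\le1+f/2$ and $0<\theta_2\le1+(1-f)/2$. For such a pair,

$$b_1:=\frac f2-\frac1{\theta_1}\le f-1,\qquad b_2:=\frac{1-f}2-\frac1{\theta_2}\le-f$$

are valid lower bounds. Formula (3) with $(m^1_j,m^2_j)=(-m,m)$ gives the *halfway cut* $\pi x\ge1$, with

$$\pi_j:=\begin{cases}2\displaystyle\min_{m\in\mathbb Z}\max\Big\{\frac{a_j-m/\theta_1}{f},\ \frac{m/\theta_2-a_j}{1-f}\Big\}&j\in J_1\\[2mm] 2\alpha_j&j\in J\setminus J_1.\end{cases}\tag{5}$$

For $j\in J_1$, we have $\pi_j\le2t$ if and only if there is an integer in

$$I_j(t):=\big[\,\theta_1(a_j-ft),\ \theta_2(a_j+(1-f)t)\,\big].\tag{6}$$

The ingredients of (5) are familiar. Rescaling a row before rounding is used in [8, 12], and unequal parameters tilt the function much as in [7, 13]. Our contribution is the following guarantee.

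**Theorem 2.1.** *For every lifting $\gamma x\ge1$ there is a halfway cut with*

$$\pi_j\le K\max\{\gamma_j,0\},\quad j\in J,\qquad\text{where } K:=28000\,\Delta/\varphi .$$

The proof rests on the fact that, after a tilt, the entries with small coefficients lie close to a common lattice whose spacing is not much below 1. Let $\|r\|$ be the distance from $r$ to $\mathbb Z$. Put $T(r):=\|r\|$ for $|r|\le1$, and $T(r):=0$ otherwise. The function $T$ is 1-Lipschitz, and $T\le G$ on $[-1,1]$. Set

$$\tau:=\frac{\varphi}{700\Delta}.$$

**Lemma 2.2.** *Let $w\in\mathbb R_+^{J_1}$ satisfy*

$$wx\ge T(ax)\quad\text{for all }x\in\mathbb Z_+^{J_1}.\tag{7}$$

*Suppose that, for some $\rho\ge0$, we have $w_j\ge\rho|a_j|$ for all $j\in J_1$, with equality for at least one positive and one negative $a_j$. Then there is $\theta\in[1/2,\,1+\varphi/4]$ such that $\|\theta a_j\|\le18w_j$ whenever $w_j\le\tau$.*

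*Proof.* If $|a_j|\le1/2$, then (7) gives $w_j\ge|a_j|$, and the conclusion holds for every $\theta$ in the stated range. It remains to treat

$$S:=\{j\in J_1: w_j\le\tau,\ |a_j|>1/2\},$$

which we may assume to be nonempty. Let $p\in S$ minimize $w_j/|a_j|$, and let $\rho'$ be the minimum. Then $\rho\le\rho'\le2\tau$. The lemma is invariant under $a\mapsto-a$, so assume $A:=a_p>0$. By (7), $A\ge1-\tau$.

We use Dirichlet's approximation theorem in this form: for every real $s$ there are integers $h,l$ with

$$1\le h\le2A,\qquad|hs-lA|<1/2.\tag{8}$$

*Step 1: inequality (7) nearly holds modulo $A$.* We claim that

$$T(r)\le8wx+32\Delta\tau\qquad\text{whenever }x\in\mathbb Z_+^S\text{ and }r\equiv ax\pmod A.\tag{9}$$

Choose $q$ with $a_q=-B<0$ and $w_q=\rho B$. Since $\rho<1$, (7) forces $B>1/2$. Apply (8) with $s=B$. Then $1\le l\le2B+1\le3\Delta$ and $hB<2lA$. The vector $z:=he_q+le_p$ has $|az|<1/2$, so (7) yields

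$$|az|\le wz\le\rho'(hB+lA)\le3lw_p.$$

To prove (9), assume $|r|\le1$ and write $r=ax-iA$ with $i\in\mathbb Z$. By the choice of $p$,

$$|i|w_p=\rho'|i|A\le\rho'\Big(\sum_{j\in S}|a_j|x_j+1\Big)\le wx+2\tau.$$

Let $\nu:=\lceil|i|/l\rceil$. The vector $x':=x-ie_p+\nu z$ is integral and nonnegative, and

$$E:=\nu\,wz\le3(|i|+l)w_p\le3wx+15\Delta\tau.$$

Moreover, $|ax'-r|\le E$ and $wx'\le2wx+2\tau+E$. Therefore

$$T(r)\le T(ax')+E\le wx'+E\le8wx+32\Delta\tau.$$

*Step 2: each entry in $S$ is close to a rational multiple of $A$.* For $j\in S$, apply (8) with $s=a_j$ to get $h_j,l_j$, and put $r_j:=h_ja_j-l_jA$. If $r_j\ne0$, choose an integer $\nu\ge1$ with $1/4\le\nu|r_j|\le1/2$. Since $32\Delta\tau\le1/8$, inequality (9) for $x=\nu h_je_j$ gives

$$\nu|r_j|\le8\nu h_jw_j+\nu|r_j|/2.$$

Thus in all cases

$$|a_j-\tilde a_j|\le16w_j,\qquad\text{where }\tilde a_j:=Al_j/h_j.\tag{10}$$

*Step 3: these multiples generate a coarse lattice.* The additive group generated by $A$ and the $\tilde a_j$, $j\in S$, is $d\mathbb Z$ for some $d>0$. We claim that $d\ge1-\varphi/5$.

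Suppose not. Start from $A\mathbb Z$, whose spacing is at least $1-\varphi/5$, and adjoin the $\tilde a_j$ one at a time. At some point, adjoining an element $\tilde a_{j_0}$ turns $d_0\mathbb Z$ into $d_1\mathbb Z$, with $d_1<1-\varphi/5\le d_0$.

The finite group $d_0\mathbb Z/A\mathbb Z$ has at most $2\Delta$ elements. Each is a sum of at most $2\Delta$ of the earlier generators, with repetition, because the partial sums of a shortest representation are distinct. Also, $\tilde a_{j_0}$ has order at most $h_{j_0}\le2\Delta$ modulo $A$. So every element of $d_1\mathbb Z$ is congruent modulo $A$ to $\tilde ax$ for some $x\in\mathbb Z_+^S$ with $\sum_jx_j\le4\Delta$. Such an $x$ has $wx\le4\Delta\tau$.

Apply this to a multiple $\tilde r$ of $d_1$ in $[1/4,\,1-\varphi/5]$. By (10), some $r\equiv ax\pmod A$ satisfies $|r-\tilde r|\le16wx$. Now (9) gives

$$\varphi/5\le T(\tilde r)\le24wx+32\Delta\tau\le128\Delta\tau<\varphi/5,$$

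a contradiction.

Hence $1/d\le1+\varphi/4$, and some integer multiple $\theta$ of $1/d$ lies in $[1/2,\,1+\varphi/4]$. For $j\in S$ the number $\theta\tilde a_j$ is an integer, so $\|\theta a_j\|\le16\theta w_j\le18w_j$. □

*Proof of Theorem 2.1.* Replacing negative coefficients by zero preserves validity, so assume $\gamma\ge0$. By Proposition 1.2, $\gamma$ satisfies (7). The continuous variables have $\pi_j=2\gamma_j$, so only $j\in J_1$ need be considered. Note that $K=40/\tau$.

Let $\rho_+$ and $\rho_-$ be the minima of $\gamma_j/|a_j|$ over the $j\in J_1$ with $a_j>0$ and with $a_j<0$, respectively, an empty minimum being $+\infty$. Complementing $x_k$ exchanges these two numbers, and also the roles of $\theta_1$ and $\theta_2$. We may therefore assume $\rho:=\rho_-\ge\rho_+$.

Suppose first that $\rho>\tau/4$, and take $\theta_1=1/2$, $\theta_2=1$.

- If $-1/2\le a_j<1$, use $m=0$ in (5) when $a_j\le1/2$, and $m=1$ otherwise. This gives $\pi_j\le2T(a_j)/\varphi\le2\gamma_j/\varphi$.
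- If $a_j\ge1$, then $\lfloor a_j\rfloor\in I_j(0)$, so $\pi_j\le0$.
- If $a_j<-1/2$, then $I_j(5|a_j|)$ has length at least $2|a_j|>1$. So $\pi_j\le10|a_j|\le40\gamma_j/\tau$.

Suppose now that $\rho\le\tau/4$. The weights $w_j:=\max\{\gamma_j,\rho|a_j|\}$ satisfy the hypotheses of Lemma 2.2. Take $\theta$ from the lemma and put

$$\lambda:=\rho/\tau\le1/4,\qquad\theta_1:=\theta-f\lambda,\qquad\theta_2:=\theta+(1-f)\lambda.$$

This pair is admissible, and both parameters are at least $1/4$. For $t=8\gamma_j/\tau$, it follows that

$$I_j(t)\supseteq[\theta a_j-fs_j,\ \theta a_j+(1-f)s_j],\qquad s_j:=\lambda a_j+\frac t4=\frac{\rho a_j+2\gamma_j}{\tau}\ge\frac{w_j}{\tau}.$$

The last inequality is clear for $a_j\ge0$. For $a_j<0$ it follows from $w_j=\gamma_j\ge\rho|a_j|$.

If $w_j>\tau$, the interval has length greater than 1. If $w_j\le\tau$, it contains every number within distance $\varphi s_j\ge700w_j$ of $\theta a_j$, and one of these is an integer by the lemma. In both cases $\pi_j\le16\gamma_j/\tau$. □

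For reduced costs $c\ge0$, the bound given by a cut $\gamma x\ge1$ is

$$z_c(\gamma):=\min\{cx: x\ge0,\ \gamma x\ge1\}=\min\{c_j/\gamma_j:\gamma_j>0\}.$$

Theorem 2.1 thus has the following consequence.

**Corollary 2.3.** *For every lifting $\gamma$, some halfway cut $\pi$ has $z_c(\pi)\ge z_c(\gamma)/K$ for all $c\ge0$. If $\gamma\ge0$, then also $\mathrm{Gap}(\{\pi\},\gamma)\ge1/K$.*

## 3 Limits of weakening

A *split cut* is an inequality satisfied by all points of $P$ with $\mu\le0$ or $\mu\ge1$, where $\mu$ is an affine function of $x_k$ and $x_j$, $j\in J_1$, with integer coefficients.

We need one observation about any valid inequality $\pi x\ge\pi_0$:

$$\pi v\ge0\qquad\text{whenever }v\ge0\text{ is supported on }J_1\text{ and }av=0.\tag{11}$$

Indeed, $a\lfloor tv\rfloor$ stays bounded as $t\to\infty$, so $\lfloor tv\rfloor$ can be completed to a feasible point by bounded values of the continuous variables.

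The next construction hides an infeasible knapsack equation in the row by means of a large multiplier, as in [1]. The argument is related to the verification cuts of Dey and Pokutta [9]: to cut off the whole knapsack polytope, a weakening would have to refute it in one round of Chvátal–Gomory cuts.

**Theorem 3.1.** *For every $f\in(0,1)$ and every integer $N\ge3$ there are a row (1), with $|J_1|=4$ and $|a_j|\le289N$, and a lifting $\gamma\ge0$ such that the family $\mathcal F$ of all weakening cuts and all split cuts satisfies*

$$\mathrm{Gap}(\mathcal F,\gamma)\le\frac{18\varphi}{N-2}.$$

*Proof.* By complementing $x_k$ we may assume $f\ge1/2$, so that $\varphi=1-f$. Put $L:=fN-\varphi$, which lies in $[1,N]$. Let $J_1=\{1,2,3,4\}$ and

$$a:=(39L,\ 34L,\ 32L,\ f-289L,\ 1,\ -1),\qquad\gamma:=\Big(0,\ 0,\ 0,\ \frac{6\varphi}{N-2},\ \frac1f,\ \frac1{1-f}\Big).$$

First, the equation

$$39x_1+34x_2+32x_3=289\tag{12}$$

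has no nonnegative integer solution. Parity forces $x_1=1,3,5$ or $7$, and then $17x_2+16x_3=125,86,47$ or $8$. Reduction modulo 16 gives $x_2\ge13,6,15$ or $8$, which is too large in each case.

Next we show that $\gamma$ is a lifting. Let $x\in\mathbb Z_+^{J_1}$, and write

$$r:=ax=fx_4-Li,\qquad i:=289x_4-39x_1-34x_2-32x_3.$$

By Proposition 1.2, it suffices to prove $\gamma_4x_4\ge G(r)$ when $|r|<1$. The case $i<0$ is excluded, as it gives $r\ge L\ge1$. If $i=0$, then $fx_4<1$ forces $x_4\le1$. Since (12) has no solution, $x_4=0$ and $G(r)=0$.

If $i\ge1$, put $l:=x_4-Ni$. Then

$$r=fl+\varphi i=l+\varphi(i-l).$$

From $r<1$ we get $l\le0$. From $r>-1$ we get $l>-(1+\varphi i)/f\ge-2-i$, hence $l\ge-2i$. So the fractional part of $r$ is at most $3\varphi i$, while $x_4\ge(N-2)i$. Therefore $G(r)\le3\varphi i/f\le6\varphi i\le\gamma_4x_4$.

We now construct a point that satisfies all the cuts. All vectors below have $x_5=x_6=0$. Take the integer vectors

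$$u^1=(-1,4,6,1),\qquad u^2=(5,-1,4,1),\qquad u^3=(3,6,-1,1),$$

and put $p^h:=u^h+\frac12(u^{h+1}-u^{h+2})$, with indices modulo 3:

$$p^1=(0,\tfrac12,\tfrac{17}2,1),\qquad p^2=(7,0,\tfrac12,1),\qquad p^3=(0,\tfrac{17}2,0,1).$$

These three points satisfy (12), so they lie in $D$ and have $x_k=0$. The same holds for their centroid $\bar p$, which is also the centroid of the $u^h$.

We claim that, for every affine function $\mu$ of $x_1,\dots,x_4$ with integer coefficients,

$$\mu(p^h)<1\ \text{ for }h=1,2,3\quad\Longrightarrow\quad\mu(\bar p)\le0.\tag{13}$$

Otherwise the integers $\mu_h:=\mu(u^h)$ have sum at least 1. Relabel cyclically so that $\mu_1$ is the largest; then $\mu_1\ge1$. From $\mu(p^1)<1$ we get $\mu_2<\mu_3$. From $\mu_3\le\mu(p^3)<1$ we get $\mu_3\le0$. But then

$$\mu(p^1)=\mu_1+\tfrac12(\mu_2-\mu_3)\ge\mu_1+\mu_2+\mu_3\ge1,$$

a contradiction.

Suppose that a cut of $\mathcal F$ is violated by $p^1,p^2$ and $p^3$, and hence by $\bar p$. If it is a weakening cut, Proposition 1.1 and (13) give $m^i\bar p\le0$ for all $i\in Q$, with strict inequality for some $i$. This contradicts $\sum_im^i\ge0$. If it is a split cut, then $0<\mu<1$ at all four points, which contradicts (13). Thus every cut of $\mathcal F$ is satisfied by some $p^h$.

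Finally, let

$$x^*:=\Big(7,\ \frac{17}2,\ \frac{17}2,\ \frac{834L-f}{289L-f}\Big).$$

Then $ax^*=f$ and $1\le x_4^*\le3$. For each $h$ we have $x^*-p^h\ge0$ and $a(x^*-p^h)=0$. By (11), $x^*$ satisfies every cut of $\mathcal F$. Since $x^*\in P$ and $\gamma x^*\le3\gamma_4$, the theorem follows. □

Taking $N=\lfloor\Delta/289\rfloor$ and using Corollary 2.3, we obtain the exact order in both parameters.

**Corollary 3.2.** *Let $f\in(0,1)$ and $\Delta\ge867$, and let $\mathcal F$ be the family of all weakening cuts. The infimum of $\mathrm{Gap}(\mathcal F,\gamma)$ over all rows (1) with these parameters and all liftings $\gamma\ge0$ is $\Theta(\varphi/\Delta)$, with absolute constants. The same holds if $\mathcal F$ is reduced to the best single halfway cut, or enlarged by all split cuts.*

Halfway cuts sacrifice part of the strength of the continuous coefficients. The next theorem shows that some sacrifice is necessary. It covers the GMI cut, both lopsided cuts, and every cut obtained by repeating either term of (2) any number of times with any valid lower bounds.

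**Theorem 3.3.** *Let $f\in(0,1)$ and $0<\varepsilon\le\varphi/4$. There are a row (1), with $|J_1|=3$ and $|a_j|<2$, and a lifting $\gamma\ge0$ such that the family $\mathcal F_0$ of all weakening cuts that are liftings satisfies $\mathrm{Gap}(\mathcal F_0,\gamma)\le12\varepsilon/\varphi$, while one halfway cut closes at least half of the gap.*

*Proof.* Put $d:=1-\varepsilon$, $J_1=\{1,2,3\}$, and

$$a:=(2d,\,-2d,\,d,\,1,\,-1),\qquad\gamma:=\Big(0,\ 0,\ \frac\varepsilon\varphi,\ \frac1f,\ \frac1{1-f}\Big).$$

If $x\in\mathbb Z_+^{J_1}$ and $0<|ax|\le1$, then $ax=\pm d$ and $x_3\ge1$. As $G(\pm d)\le\varepsilon/\varphi$, the vector $\gamma$ is a lifting. The pair $\theta_1=\theta_2=1/d$ is admissible and gives a halfway cut with zero coefficients on $J_1$. Its coefficients are therefore at most those of $2\gamma$.

Now let $\pi x\ge1$ belong to $\mathcal F_0$. Proposition 1.2 gives

$$\pi_1\ge\frac{1-2d}{1-f},\qquad\pi_2\ge\frac{1-2d}{f}.\tag{14}$$

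Let

$$u:=e_1+e_2,\qquad v:=e_2+2e_3,\qquad y^0:=\frac f{2d}e_1,\qquad y^1:=\frac{1-f}{2d}e_2.$$

Then $y^0,y^1\in D$ and $au=av=0$, so $\pi u,\pi v\ge0$ by (11). We claim that

$$\pi u\ge\varepsilon\quad\text{or}\quad\pi v\ge1/4.\tag{15}$$

Suppose both fail. By (14), $\pi y^0=f(\pi u-\pi_2)/(2d)<(\varepsilon+2d-1)/(2d)=1/2$, and likewise $\pi y^1<1/2$. We have $(1-f)y^0+fy^1=\lambda u$ with $\lambda:=f(1-f)/(2d)\in(0,1)$. For $h=0,1$, the points

$$y^h+(1-\lambda)u\qquad\text{and}\qquad y^h+(1-\lambda)u+v$$

lie in $D$ and violate the cut. Apply Proposition 1.1 and average over $h$ with weights $1-f$ and $f$. This gives $m^iu<1$ and $m^i(u+v)<1$ for all $i$. In each case these are integers with a nonnegative sum over $i$, so they all vanish. Hence $m^i_1=-m^i_2=2m^i_3$.

One of $\pi_1,\pi_2$ is less than $\varepsilon$. If it is $\pi_1$, take $j=1$ and $y:=\frac12e_1+(1-f-\varepsilon)e_5$. Otherwise take $j=2$ and $y:=\frac12e_2+(f-\varepsilon)e_4$. In both cases $y\in D$ and $\pi y<\varepsilon/2+1-\varepsilon<1$. So $m^i_j<2$ for all $i$. These numbers are even and have a nonnegative sum, so they vanish. Then every $m^i$ is zero, whereas Proposition 1.1 requires $m^iy<0$ for some $i$. This proves (15).

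Let $\bar y:=y^0$ if $f\le1/2$, and $\bar y:=y^1$ otherwise. By (14), $\pi\bar y\ge-1/2$. By (15), the point $x^*:=\bar y+(2/\varepsilon)u+6v\in P$ satisfies every cut of $\mathcal F_0$, and $\gamma x^*=12\varepsilon/\varphi$. □

**Example** With $f=0.5$ and $\varepsilon=0.01$, the row of Theorem 3.3 is

$$x_k=0.5-1.98x_1+1.98x_2-0.99x_3-x_4+x_5,$$

with $x_1,x_2,x_3$ integer. The objective $0.02x_3+2x_4+2x_5$ has integer optimum 1. The GMI cut and the Right and Left lopsided cuts are

$$\begin{aligned}0.04x_1+0.04x_2+0.02x_3+2x_4+2x_5&\ge1,\\-1.96x_1+3.96x_2+0.02x_3+2x_4+2x_5&\ge1,\\3.96x_1-1.96x_2+1.98x_3+2x_4+2x_5&\ge1.\end{aligned}$$

The point $(13,13,0,0,0)\in P$ satisfies all three at cost zero, so they close none of the gap. The halfway cut with $\theta_1=\theta_2=1/0.99$ is $4x_4+4x_5\ge1$, and it closes half.

## 4 Practical considerations

The proof of Theorem 2.1 starts from a lifting, but a good halfway cut can be found from the reduced costs $c\ge0$ alone. Fix a target $z>0$ and put $t_j:=c_j/(2z)$. A halfway cut has $z_c(\pi)\ge z$ exactly when $\alpha_j\le t_j$ for $j\in J\setminus J_1$ and $I_j(t_j)$ contains an integer $m_j$ for each $j\in J_1$.

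Given such a cut, keep the $m_j$ fixed and raise each of $\theta_1,\theta_2$ as far as possible. Each parameter stops either at its admissible maximum or at a value

$$\theta_1=\frac{m_j}{a_j-ft_j}\ \ \text{with }a_j-ft_j>0,\qquad\theta_2=\frac{m_j}{a_j+(1-f)t_j}\ \ \text{with }a_j+(1-f)t_j<0.$$

Here $1\le|m_j|\le3\Delta/2$. With $n=|J_1|$, there are thus $O(n\Delta)$ candidates for each parameter, and a target can be tested in $O(|J|+n^3\Delta^2)$ arithmetic and rounding operations. Bisection on $z$ then approximates the best halfway bound.

We have not optimized the constants in Theorems 2.1 and 3.1, and they are far apart. We have run no computational experiments, and the results say nothing about average performance.

## 5 Conclusions

For one row with a 0-1 basic variable and continuous entries of both signs, we have determined the worst-case strength of weakening followed by monoidal strengthening, relative to all nonnegative liftings. For $\Delta$ above an absolute constant, the fraction of the gap closed is of order $\varphi/\Delta$. Two strictly weaker terms achieve this order, and no number of further terms improves it. Repeating the original terms guarantees no positive fraction. These statements concern one round of cuts. They leave open what weakening can achieve over several rounds, with further rows, or with upper bounds on the nonbasic variables.
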